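\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\la}{\lessapprox}

\begin{document}

\title[Side information in EIV regression]{How much side information does nonparametric errors-in-variables regression need?}
\author{Claude}
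\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how accurately a regression function can be learned from $n$ observations with a mismeasured predictor and $m\ge 0$ draws from the unknown error distribution. The error is ordinary smooth of order $\alpha$, and the regression function has smoothness $\beta$. The latent density lives on an unknown interval and behaves like the $(\kappa-1)$-th power of the distance to its endpoints. Under a coprimality condition that holds generically, we find the minimax exponent in the supremum norm for every $m$, and we construct a finite-sample uniform confidence band whose width attains it. With no side information at all, the rate is still polynomial and has three regimes. Its exponent equals that for a known error distribution if and only if $\kappa\le\min\{\beta+1,\,3+(2\alpha+1)/\beta\}$. Beyond this threshold, we find the size of the auxiliary sample that restores the known-error exponent.
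\end{abstract}

\maketitle

\section{Introduction}

We study the regression of a response on a predictor that is seen only through additive noise:
\begin{equation}
Y=g(X)+\epsilon,\quad W=X+U,\quad \Ep[\epsilon\mid X,U]=0. \label{eq: model}
\end{equation}
In this errors-in-variables (EIV) model all variables are scalar. The error $U$ is independent of $X$, has mean zero, and has an unknown distribution. The data are $n$ independent copies of $(Y,W)$ and $m$ independent draws $\eta_1,\dots,\eta_m$ from the distribution of $U$. The goal is to estimate $g$, and to cover it by a confidence band, uniformly on a compact interval $I$.

\citet{KaSa19} obtained the first uniform confidence band in this setting. Their method, like almost all nonparametric EIV methods, learns the error distribution from the auxiliary draws and then deconvolves. Suppose that the error characteristic function decays like $|t|^{-\alpha}$ and that the target has smoothness $\beta$. To give a band of nearly optimal width, their theory needs $m$ of order $n^{(2\alpha+2\beta)/(2\alpha+2\beta+1)}$, up to logarithms. Validation studies of that size are expensive, and many data sets come with none. This raises a basic question. How much of the side information is really needed, and what is lost without it?

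We answer this question for latent densities that are supported on an unknown bounded interval and behave like $(\text{distance to the boundary})^{\kappa-1}$, where $\kappa\ge1$ is arbitrary. These designs range from truncated densities to densities that vanish to any prescribed order. The regression error may be heteroscedastic and the response may be binary. For $m=0$ we show that the minimax rate is $n^{-e+o(1)}$, where
\begin{equation}
e=\min\left\{\frac{\beta}{2\alpha+2\beta+1},\ \ \frac{\beta}{2\alpha+2\kappa-1},\ \ \frac{\beta+2}{2\alpha+2\beta+2\kappa-1}\right\}. \label{eq: exponent}
\end{equation}
The first entry is the classical exponent for a known error distribution. It is the smallest of the three exactly when
\begin{equation}
\kappa\le\kappa^{*}:=\min\{\beta+1,\ 3+(2\alpha+1)/\beta\}. \label{eq: threshold}
\end{equation}
Below this threshold, an unlimited validation study would not improve the rate. Above it, one of two other obstructions takes over. The second entry of (\ref{eq: exponent}) reflects uncertainty about how strongly the error damps high frequencies. The third reflects uncertainty about a single number, the error variance.

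Our main theorems cover every $m$, and so connect the problem without side information to the problem with a known error distribution. In particular they give the smallest power of $n$ that $m$ must reach in order to recover the classical exponent. One band attains the optimal exponent in all regimes. Its coverage holds in finite samples, whether or not $g$ is identified. Its width is controlled under a coprimality condition, which we show to be generic.

\subsection{Related Literature}

\citet{FaTr93} derived optimal rates for EIV regression with a known error distribution. \citet{Ne97} and \citet{Jo09} quantified the effect of estimating the error distribution from an auxiliary sample in density deconvolution. \citet{Sc04} and \citet{DeHaMe08} used repeated measurements. Work after \citet{KaSa19} includes simultaneous bands under Gaussian error \citep{GuDe26} and the use of replicates from another population \citep{ZhLiWa26}. In all of these papers, knowledge of the error comes from somewhere other than the sample on $(Y,W)$.

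Two papers without side information are the closest to ours. \citet{ScHu13} proved that $g$ is identified outside a small parametric family when $X$, $U$ and $\epsilon$ are mutually independent. They did not obtain a rate for nonparametric $g$. \citet{GaLeLe22} also assume independent errors. They proved identification for light-tailed signals with no assumption on the error laws, and found a logarithmic minimax rate for a multivariate signal density. We assume more about the design and the measurement error than these papers do, but we restrict $\epsilon$ only through its conditional mean and a moment bound. Related results for densities are those of \citet{BuMa05}, where the error has an unknown scale, and \citet{DeHa16}, where it is symmetric. We are not aware of a published polynomial minimax rate, or a uniform confidence band, for model (\ref{eq: model}) without side information.

Several ingredients are borrowed. Coprimality is the standard identifying condition in multichannel blind deconvolution \citep{XuLiToKa95}. Its quantitative form, and the $\bar\partial$ construction in Lemma \ref{lem: bezout}, come from \citet{Ho67}. Bounded support has been used to identify the variance of a Gaussian error \citep{BeVaLe19}, and edges have been used to calibrate the blur of an image \citep{HaQi07}. \citet{GoTs04} estimate an endpoint under a known error. \citet{ScMuDu13} use symbol calculus and multiscale statistics for inference in deconvolution, and \citet{KaSaUr21} obtain identification-robust bands from replicates by test inversion. The main new step here is the stability estimate in Proposition \ref{prop: stability}, together with constructions showing that each of its terms is needed.

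\subsection{Notations and Organization}

The Fourier transform of a function, measure or tempered distribution $f$ is $\varphi_f(t)=\int e^{itx}f(x)dx$, and $\varphi_U$ is the characteristic function of $U$. We write $\jb{z}=1+|z|$ and $\|f\|_I=\sup_I|f|$. For a test function $\omega$ and a scale $h>0$, put $\omega_h=h^{-1}\omega(\cdot/h)$. If $k$ is the integer with $k<\beta\le k+1$, the $C^\beta$ norm of $f$ is the maximum of the supremum norms of $f,\dots,f^{(k)}$ and the $(\beta-k)$-H\"older constant of $f^{(k)}$. In formulas for rates, $m=0$ is read as $m=1$.

Section \ref{sec: methodology} explains the idea and defines the band. Section \ref{sec: main} states the results, Section \ref{sec: extensions} gives extensions, and Section \ref{sec: conclusion} concludes. The proofs are in the Appendix.

\section{Methodology}
\label{sec: methodology}

Let $f$ and $f_U$ be the densities of $X$ and $U$, and let $\mu=gf$. The parameter is $\theta=(f,\mu,f_U)$. For an interval $J$, model (\ref{eq: model}) gives
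\[
\Pr(W\in J)=P^0_\theta(J):=\int_J f*f_U,\qquad \Ep[Y1(W\in J)]=P^1_\theta(J):=\int_J\mu*f_U .
\]
Thus the main sample shows two different functions blurred by the same unknown kernel.

\subsection{Motivation for our approach}

This subsection is informal. Suppose that $\theta$ and $\tilde\theta$ both fit the data exactly. Then $(\tilde f,\tilde\mu)$ is obtained from $(f,\mu)$ by a convolution with transfer function $R=\varphi_U/\varphi_{\tilde U}$. If $\varphi_f$ and $\varphi_\mu$ have no common complex zero, a convolution that enlarges neither support must be a differential operator. Differentiation would change the exponent $\kappa$, so $R=1$.

With sampling noise, the edges of the design act as a calibration signal. An edge contributes about $h^{\alpha+\kappa}$ to the characteristic function of $W$ at each frequency of order $1/h$. The noise at each frequency is $n^{-1/2}$, and a slowly varying $R$ can be averaged over $1/h$ frequencies. The auxiliary sample plays the same role with $\kappa=0$. The relative uncertainty about $\varphi_U$ at frequency $1/h$ should therefore be
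\begin{equation}
\Delta(h)=\min\{1,\ n^{-1/2}h^{-\sigma},\ m^{-1/2}h^{1/2-\alpha}\},\qquad \sigma:=\alpha+\kappa-1/2. \label{eq: Delta}
\end{equation}

This uncertainty reaches $g$ in two ways. First, a bump in $g$ of width $h$ can have height $h^\beta$, and its height is known only to relative precision $\Delta(h)$. Second, moving a small variance $v$ from $U$ to $X$ changes $f$ by about $vf''/2$, and hence changes $g$ by order $v$ throughout $I$. At distance $h$ from an edge, the relative change in $f$ is $v/h^2$. It goes unnoticed if $v/h^2\le h^\beta\wedge\Delta(h)$ and $v\le m^{-1/2}$. We are led to the quantities
\begin{equation}
s^{(1)}_{n,m}=\sup_{0<h\le1}h^\beta\Delta(h),\qquad s^{(2)}_{n,m}=m^{-1/2}\wedge\sup_{0<h\le1}h^2\{h^\beta\wedge\Delta(h)\}. \label{eq: s}
\end{equation}
Our results show that these are the only two costs of not knowing the error distribution.

\subsection{Construction of confidence bands}

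Let $\Theta$ be the set of parameters satisfying Conditions (ii) and (iii) of Assumption \ref{as: model} below. With $J$ ranging over bounded intervals $(x,y]$, define
\begin{align*}
\mathsf Z_n(\theta)&=\max_{k=0,1}\ \sup_J\ \frac{\sqrt n\,\big|n^{-1}\sum_{j=1}^nY_j^k1(W_j\in J)-P_\theta^k(J)\big|}{(|J|\vee n^{-1/3})^{1/2}},\\
\mathsf Z'_m(\theta)&=\sup_J\ \frac{\sqrt m\,\big|m^{-1}\sum_{j=1}^m1(\eta_j\in J)-\int_Jf_U\big|}{(|J|\vee m^{-1})^{1/2}},
\end{align*}
and $\mathsf Z'_0=0$. Combine them into
\[
\mathsf Z(\theta)=\max\{\mathsf Z_n(\theta)/\sqrt{\log n},\ \mathsf Z_m'(\theta)/\log n\}.
\]
For a level $\tau\in(0,1)$, let $\hat\Theta=\{\theta\in\Theta:\mathsf Z(\theta)\le C_0/\tau\}$, where $C_0$ is the constant in Lemma \ref{lem: deviation}. With $g_\theta=\mu/f$, the band is
\[
\hat{\mathcal C}_{1-\tau}(x)=\Big[\inf_{\theta\in\hat\Theta}g_\theta(x),\ \sup_{\theta\in\hat\Theta}g_\theta(x)\Big],\qquad x\in I.
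\]
If $\hat\Theta$ is empty, we set the band equal to $\{0\}$. The associated estimator is $\hat g=g_{\hat\theta}$, where $\mathsf Z(\hat\theta)\le\inf_\Theta\mathsf Z+1$. No bandwidth is chosen, and the error density is fitted to both samples at once.

\subsection{Examples}

\begin{example}[Designs]
The value $\kappa=1$ covers uniform and truncated normal designs. The Epanechnikov, biweight and triweight densities have $\kappa=2,3,4$. In general, any rescaled $\mathrm{Beta}(\kappa,\kappa)$ density may be multiplied by an unknown positive $C^\beta$ function.
\end{example}

\begin{example}[Errors]
Our condition on the error holds for any centered linear combination of independent Gamma variables with nonzero coefficients and total shape $\alpha>1$. This includes Laplace errors ($\alpha=2$), skewed Gamma errors, and both error laws in the simulations of \citet{KaSa19}.
\end{example}

\section{Main results}
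\label{sec: main}

Fix $\alpha>1$, $\beta>0$, $\kappa\ge1$, and constants $B>1$ and $B_0,B_1,\dots$. We take $0\le m\le n$. This loses nothing, since $m=n$ will already give the known-error rate. The two samples may be dependent on each other.

\begin{assumption}
\label{as: model}
Model (\ref{eq: model}) holds, together with the following conditions.
\begin{enumerate}
\item[(i)] $\Ep[Y^4\mid X,U]\le B$.
\item[(ii)] There are $-B\le a<b\le B$ with $I\subset[a+1/B,b-1/B]$ such that $f$ and $\mu$ vanish outside $(a,b)$. On $(a,b)$,
\[
f=w\bar f,\qquad \mu=w\bar\mu,\qquad w(x)=\{(x-a)(b-x)\}^{\kappa-1},
\]
where $\bar f\ge1/B$, and $\bar f,\bar\mu$ have $C^\beta[a,b]$ norms at most $B$.
\item[(iii)] $\Ep[U]=0$. For some $u_0\in[-B,B]$, the function $\varphi^\circ(t)=e^{-iu_0t}\varphi_U(t)$ satisfies
\[
|\varphi^\circ(t)|\ge B^{-1}\jb t^{-\alpha},\qquad |(\varphi^\circ)^{(j)}(t)|\le B_j\jb t^{-\alpha-j}\qquad(t\in\R,\ j\ge0).
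\]
\end{enumerate}
\end{assumption}

The points $a$, $b$ and $u_0$ are unknown. Condition (ii) implies that $|g|\le B^2$ and that $f$ is bounded. Condition (iii) is the ordinary smoothness condition of \citet{KaSa19}, imposed on derivatives of all orders instead of only the first. It describes an infinite-dimensional class of possibly asymmetric densities. They are bounded, have moments of all orders, and are smooth away from $u_0$.

\begin{assumption}[Coprimality]
\label{as: coprime}
For a constant $M\ge1$ and all $z\in\C$,
\[
|\varphi_f(z)|+|\varphi_\mu(z)|\ge M^{-1}\jb z^{-M}\max\{|e^{iaz}|,|e^{ibz}|\}.
\]
\end{assumption}

This assumption excludes a common convolution factor of $f$ and $\mu$, which could be mistaken for part of the error. The procedure does not use $M$, and the exponents below do not depend on it. The assumption holds for a $\mathrm{Beta}(\kappa,\kappa)$ design with $g(x)=x$; see (\ref{eq: base coprime}). It is also generic in the following sense.

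\begin{proposition}[Coprimality is generic]
\label{prop: generic}
Given $a$, $b$ and $\kappa$, there is an eight-dimensional linear space of perturbations with the following property. Let $(f,\mu)$ be any pair satisfying Condition (ii) on $(a,b)$. Then all sufficiently small perturbations of $(f,\mu)$ satisfy Condition (ii) with $2B$ in place of $B$, and Lebesgue-almost all of them satisfy Assumption \ref{as: coprime} for some $M$.
\end{proposition}

Recall (\ref{eq: Delta}) and (\ref{eq: s}), and put
\[
\rho=\frac{\beta}{2\alpha+2\beta+1},\qquad r_n=(n/\log n)^{-\rho},\qquad s_{n,m}=s^{(1)}_{n,m}+s^{(2)}_{n,m}.
\]
Let $\mathcal P$ be the class of data distributions satisfying Assumptions \ref{as: model} and \ref{as: coprime} with the given constants.

\begin{theorem}[Validity and width of the confidence band]
\label{thm: upper}
Under Assumption \ref{as: model} alone, for all $n\ge2$ and $0\le m\le n$,
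\[
\Pr\{g(x)\in\hat{\mathcal C}_{1-\tau}(x)\ \forall x\in I\}\ge1-\tau.
\]
For every $\delta>0$, both the supremum width of $\hat{\mathcal C}_{1-\tau}$ and $\|\hat g-g\|_I$ are
\[
O_{\Pr}(r_n+n^\delta s_{n,m}),
\]
uniformly over $\mathcal P$ and $0\le m\le n$.
\end{theorem}

The next theorem shows that no term can be removed. For convenience we normalize the interval $I$.

\begin{theorem}[Minimax lower bound]
\label{thm: lower}
Let $I=[-1/2,1/2]$, and let $M,B,B_0,B_1,\dots$ exceed certain constants that depend only on $(\alpha,\beta,\kappa)$. There is $c>0$ such that, for all large $n$ and all $0\le m\le n$,
\[
\inf_{\check g}\ \sup_{\Pr\in\mathcal P}\ \Pr\Big\{\|\check g-g\|_I\ge c\big(r_n+s_{n,m}/\sqrt{\log n}\big)\Big\}\ge\frac13,
\]
where the infimum is over all estimators. The bound $cr_n$ holds even if the error distribution is known.
\end{theorem}

Applied to the midpoint of a band, Theorem \ref{thm: lower} gives the same lower bound for the width of any band with coverage $1-\tau>2/3$ on $\mathcal P$. The two theorems therefore determine the optimal power of $n$ for both estimation and uniform inference. We call it the minimax exponent.

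\begin{corollary}[No side information]
\label{cor: blind}
In the setting of Theorem \ref{thm: lower}, the minimax exponent for $m=0$ is (\ref{eq: exponent}). It equals $\rho$ if and only if $\kappa\le\kappa^*$. If $\kappa<\kappa^*$, the minimax rate is exactly $r_n$.
\end{corollary}

\begin{corollary}[The necessary amount of side information]
\label{cor: m}
In the same setting, let $m=\lfloor n^\nu\rfloor$ with $0\le\nu\le1$. Define
\begin{align*}
\nu_1&=\max\Big\{\frac{2\alpha-1}{2\alpha+2\beta+1},\ 1-\frac{\kappa(1-2\rho)}{\sigma-\beta}\Big\}&&\text{if }\kappa>\beta+1,\\
\nu_2&=\min\Big\{2\rho,\ 1-\frac{\kappa(1-2\rho)}{\sigma-2}\Big\}&&\text{if }\kappa>3+(2\alpha+1)/\beta,
\end{align*}
and set each of them to zero otherwise. The minimax exponent equals $\rho$ if and only if $\nu\ge\nu_1\vee\nu_2$.
\end{corollary}

\begin{remark}[Laplace-type errors]
Let $\alpha=\beta=2$, so that $\rho=2/9$. For an Epanechnikov-type design, the rate $r_n$ is attained with $m=0$. For a triweight-type design, the exponent at $m=0$ drops to $2/11$, and it returns to $2/9$ at $m=n^{23/63}$. The condition of \citet{KaSa19} asks for about $n^{8/9}$ draws here, although it delivers asymptotically exact coverage, whereas our band is conservative. The third regime occurs, for instance, at $(\alpha,\beta,\kappa)=(2,6,5)$, where the exponent is $8/25<6/17=\rho$.
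\end{remark}

\begin{remark}[Scope]
\label{rem: scope}
In the two new regimes, our upper and lower bounds agree in the exponent but leave a factor $n^{o(1)}$. The procedure takes $\alpha$, $\beta$, $\kappa$ and the bounds in Assumption \ref{as: model} as given. Computing it involves a nonconvex optimization, and we make no claim about its computational cost.
\end{remark}

The proof of Theorem \ref{thm: upper} cannot simply invert a linearized problem. When $\kappa$ is large relative to $\beta$, the interior of $f$ may carry far more high-frequency energy than the edges, and Assumption \ref{as: coprime} controls the inverse only up to an unspecified power of the frequency. We use that crude control only at scales $n^{-o(1)}$ and above. We then carry it down to the scale $n^{-1/(2\sigma)}$ by a fractional integral equation at each edge, which recovers the sharp power. What remains of $R$ is a polynomial, and the shape of the edge bounds its coefficients.

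\section{Extensions}
\label{sec: extensions}

The following variants of Theorem \ref{thm: upper} come from the same proof. The steps mentioned are those in the proof of Proposition \ref{prop: stability}.

\subsection{Known moments of the error}

Suppose that the first $r$ moments of $U$ are known, and restrict $\Theta$ accordingly. The case $r=2$ corresponds to a known error variance. Then $R(t)-1=O(|t|^{r+1})$ at the origin, so the sum in (\ref{eq: R expansion}) starts at $j=r+1$. Theorem \ref{thm: upper} thus holds with $h^{r+1}$ in place of $h^2$ in $s^{(2)}_{n,m}$. For $m=0$, the numerator $\beta+2$ in (\ref{eq: exponent}) becomes $\beta+r+1$ in the upper bound. In particular, when $\kappa<\beta+1$, finitely many moments give the same rate as the entire error distribution.

\subsection{Additional variables without measurement errors}

Let $Z$ be another observed variable with $\Ep[Z\mid X,U]=\Ep[Z\mid X]$. Suppose that Assumptions \ref{as: model} and \ref{as: coprime} hold with $Z$ in place of $Y$. Add $\Ep[Z\mid X=\cdot\,]f$ to the parameter and the corresponding sums to $\mathsf Z_n$. Steps 1--7 can then be run with $Z$, and Step 8 applied to $Y$. The width bound follows for every $g$ allowed by Assumption \ref{as: model}, with no coprimality condition on $g$.

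\subsection{Unequal edges}

Let $w(x)=(x-a)^{\kappa_1-1}(b-x)^{\kappa_2-1}$ with given $\kappa_1,\kappa_2\ge1$. Theorem \ref{thm: upper} holds with $\kappa=\kappa_1\vee\kappa_2$. Indeed, after a reflection we may assume that $\kappa_1=\kappa$. The exponent of the right edge enters only in Steps 2 and 4, where a smaller value gives stronger bounds at scales below one.

\section{Conclusion}
\label{sec: conclusion}

For designs with power-law edges, we have found the minimax exponent of EIV regression as a function of both sample sizes, and a finite-sample confidence band that attains it. Side information is not needed for a polynomial rate. It does not improve the exponent unless the edges are softer than the threshold (\ref{eq: threshold}), and Corollary \ref{cor: m} says how much is needed in that case. Removing the factor $n^{o(1)}$, adapting to unknown exponents, and treating several mismeasured predictors remain open.

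\appendix

\section{Proofs}

\subsection{Technical tools}

The notation $\lesssim$ hides constants that may depend on the fixed constants of the problem, on fixed test functions, and on orders of differentiation or decay. They never depend on $n$, $m$, a scale, or the parameter value.

\begin{lemma}[Size of the statistic]
\label{lem: deviation}
Under Assumption \ref{as: model}, the true parameter satisfies $\Ep[\mathsf Z(\theta)]\le C_0$ for a constant $C_0$ depending only on $\alpha$, $B$ and $B_0$.
\end{lemma}

\begin{proof}
We use Corollary 5.1 of \citet{ChChKa14}. Let $\mathcal F$ be a pointwise measurable class with envelope $F$. Suppose that its $L^2(Q)$ covering numbers at radius $u\|F\|_{Q,2}$ are at most $(A/u)^V$ for all finitely discrete $Q$ and $0<u\le1$, where $A\ge e$ and $V\ge1$. If $\sup_{\mathcal F}\Ep[f^2]\le\varsigma^2\le\Ep[F^2]$, then the empirical process of $n$ observations satisfies
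\[
\Ep\|\mathbb G_n\|_{\mathcal F}\lesssim\sqrt{V\varsigma^2\mathcal L}+V\mathcal L\,n^{-1/2}\big(\Ep[{\textstyle\max_{j\le n}}F_j^2]\big)^{1/2},\qquad \mathcal L=\log(A\|F\|_2/\varsigma),
\]
where $F_j$ is the envelope at the $j$-th observation.

The functions in $\mathsf Z_n$ are bounded multiples of $y^k1(w\in J)$. They satisfy the covering condition with universal $A,V$ and $F=(1+|y|)n^{1/6}$. Since $f*f_U$ is bounded, we can take $\varsigma\asymp1$. Condition (i) gives $(\Ep[\max F_j^2])^{1/2}\lesssim n^{1/6+1/4}$. Hence $\Ep[\mathsf Z_n(\theta)]\lesssim\sqrt{\log n}$. For $\mathsf Z'_m$, take $F=\sqrt m$ and $\varsigma\asymp1$, which is possible because $f_U$ is bounded. This gives $\Ep[\mathsf Z_m'(\theta)]\lesssim\log(m+2)\lesssim\log n$.
\end{proof}

Fix a Littlewood--Paley system of Schwartz functions $\Phi_j$, $j\ge0$, with $\sum_j\varphi_{\Phi_j}=1$. Here $\varphi_{\Phi_0}$ is supported in $[-2,2]$. For $j\ge1$, $\Phi_j$ is a fixed function rescaled to $2^{-j}$, and $\varphi_{\Phi_j}$ is supported in $\{2^{j-1}\le|t|\le2^{j+1}\}$. Let $\Psi_j$ be a similarly rescaled system with slightly larger frequency supports, such that $\Phi_j*\Psi_j=\Phi_j$ and $\varphi_{\Psi_j}$ vanishes near zero for $j\ge1$.

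\begin{lemma}[Symbols of order zero]
\label{lem: symbol}
Suppose that $|A^{(j)}(t)|\lesssim\jb t^{-j}$ for every $j\ge0$, and let $T$ be the distribution with $\varphi_T=A$. Let $\omega$ be a Schwartz function, $0<h\le1$, and $j,N\ge0$.
\begin{enumerate}
\item[(a)] If $\varphi_\omega$ has compact support in $\R\setminus\{0\}$, or if $h=1$, then $|T*\omega_h(x)|\lesssim h^{-1}\jb{x/h}^{-N}$.
\item[(b)] Away from zero, $T$ is a smooth function and $|T^{(j)}(x)|\lesssim|x|^{-1-j}\jb x^{-N}$.
\item[(c)] $\|T*\omega_h\|_1\lesssim\log(2/h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
These facts are standard. In (a), the functions $A(t/h)\varphi_\omega(t)$ form a bounded subset of the Schwartz space. Part (b) follows by summing the resulting bounds $|T*\Phi_l^{(j)}(x)|\lesssim2^{l(1+j)}\jb{2^lx}^{-N'}$ over $l\ge0$, with $N'$ large. For (c), write $T*\omega_h=\sum_l(T*\Phi_l)*(\Psi_l*\omega_h)$, and use $\|T*\Phi_l\|_1\lesssim1$ and $\|\Psi_l*\omega_h\|_1\lesssim1\wedge(2^lh)^{-1}$.
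\end{proof}

\begin{lemma}[A B\'ezout identity]
\label{lem: bezout}
Let $H_0,H_1$ be entire. Suppose that on $\{\Im z\ge0\}$ they and their first derivatives are bounded, and $|H_0|+|H_1|\gtrsim\jb z^{-M}$. Then there are $Q_0,Q_1$, continuous on this half-plane and holomorphic in its interior, such that $Q_0H_0+Q_1H_1=1$ and $|Q_k(z)|\lesssim\jb z^{M'}$. The exponent $M'$ depends only on $M$.
\end{lemma}

\begin{proof}
Put $G_k=\overline{H_k}/(|H_0|^2+|H_1|^2)$ and $v=G_0\bar\partial G_1-G_1\bar\partial G_0$. These functions grow at most polynomially. Since $G_0H_0+G_1H_1=1$, we have $vH_1=-\bar\partial G_0$ and $vH_0=\bar\partial G_1$. Choose $N$ so that $v(\zeta)(\zeta+i)^{-N}$ is bounded and integrable on the half-plane. Define, by an area integral,
\[
u(z)=\frac{(z+i)^N}{\pi}\int_{\Im\zeta>0}\frac{v(\zeta)}{(\zeta+i)^N(z-\zeta)}\,d^2\zeta .
\]
Then $u$ is continuous, $|u|\lesssim\jb z^N$, and $\bar\partial u=v$ in the open half-plane. Take $Q_0=G_0+uH_1$ and $Q_1=G_1-uH_0$.
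\end{proof}

\subsection{Proof of Theorem \ref{thm: upper}}

Let $\xi_n=\sqrt{(\log n)/n}$. The theorem rests on the following deterministic estimate, in which only one of the two parameters is required to be coprime.

\begin{proposition}[Stability]
\label{prop: stability}
Let $\theta,\tilde\theta\in\Theta$, and let $\theta$ satisfy Assumption \ref{as: coprime}. Put $D_k=P_\theta^k-P_{\tilde\theta}^k$. Suppose that for a constant $H$, all intervals $J$, and $k=0,1$,
\begin{equation}
|D_k(J)|\le H\xi_n(|J|\vee n^{-1/3})^{1/2},\qquad \Big|\int_J(f_U-\tilde f_U)\Big|\le\frac{H\log n}{\sqrt m}(|J|\vee m^{-1})^{1/2}, \label{eq: close}
\end{equation}
where $1\le m\le n$. Then for every $\delta>0$,
\[
\|g_\theta-g_{\tilde\theta}\|_I\le C_{H,\delta}(r_n+n^\delta s_{n,m}).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm: upper}]
By Lemma \ref{lem: deviation} and Markov's inequality, the true $\theta$ lies in $\hat\Theta$ with probability at least $1-\tau$. This proves coverage. Any $\tilde\theta$ satisfies (\ref{eq: close}) with $H=\mathsf Z(\theta)+\mathsf Z(\tilde\theta)$. If $m=0$, we use the proposition with $m=1$, for which the second inequality is automatic once $H\ge2$. For $\tilde\theta\in\hat\Theta\cup\{\hat\theta\}$, we have $\mathsf Z(\theta)+\mathsf Z(\tilde\theta)\le2\mathsf Z(\theta)+1+C_0/\tau$. This is $O_{\Pr}(1)$ uniformly, so the proposition gives the remaining assertions.
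\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: stability}]
Fix a small $\delta>0$ and put $\Lambda=n^\delta$. Implied constants may now depend on $H$ and $\delta$. We write $x\la y$ if $x\lesssim\Lambda^Cy$ for an exponent $C$ that does \emph{not} depend on $\delta$. Powers of $\log n$ are absorbed by $\la$. Since $\delta$ is arbitrary, it suffices to prove the bound with $\Lambda^C$ in place of $n^\delta$. Since regression functions in $\Theta$ are bounded, we may take $n$ large. Two scales will appear:
\[
h_0=n^{-1/(2\sigma)},\qquad \ell=n^{-1/\{2(\sigma+\beta)\}}.
\]
They satisfy $h_0^\sigma=n^{-1/2}$ and $n^{-1/2}\ell^{-\sigma}=\ell^\beta$. For small $\delta$, each scale below that is $\la h_0$ is also $o(\ell)$.

Put $A=\varphi^\circ/\tilde\varphi^\circ$ and
\[
R(t)=\varphi_U(t)/\varphi_{\tilde U}(t)=e^{i(u_0-\tilde u_0)t}A(t).
\]
Let $T$ and $S$ be the distributions with Fourier transforms $A$ and $R$. By Condition (iii), Lemma \ref{lem: symbol} applies to $T$. Let
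\[
(F_0,F_1)=(f,\mu)(\cdot+a),\qquad(\tilde F_0,\tilde F_1)=(\tilde f,\tilde\mu)(\cdot+a+u_0-\tilde u_0),\qquad E_k=T*F_k-\tilde F_k .
\]
Then $F_k$ is supported in $[0,L]$, where $L=b-a$. Also $\tilde F_k$ is supported in $[a',L+b']$, where $a'=\tilde a+\tilde u_0-a-u_0$ and $b'=\tilde b+\tilde u_0-b-u_0$. The residuals $E_0,E_1$ are translates of $S*f-\tilde f$ and $S*\mu-\tilde\mu$, and
\begin{equation}
\varphi_{E_k}(t)=e^{-i(a+u_0)t}\varphi_{D_k}(t)/\tilde\varphi^\circ(t). \label{eq: E}
\end{equation}
With $\beta'=\beta\wedge1$, Condition (ii) gives, for all $y>0$,
\begin{equation}
F_0(y)=y^{\kappa-1}\Big\{\sum_{0\le l<\beta}c_ly^l+O(y^\beta)\Big\},\qquad|F_0(y)-c_0y^{\kappa-1}|\lesssim y^{\kappa-1+\beta'}, \label{eq: edge}
\end{equation}
where the $c_l$ are bounded and $c_0\asymp1$. The same holds for $\tilde F_0(a'+y)$, with other coefficients.

\textbf{Step 1} (The residuals are small). We show that for every Schwartz function $\omega$ and $0<h\le1$,
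\begin{equation}
\|E_k*\omega_h\|_\infty\lesssim\xi_nh^{-\alpha-1/2}, \label{eq: noise}
\end{equation}
and that
\begin{equation}
|\varphi_{E_k}(t)|\la n^{-1/2}\jb t^{\alpha+1}. \label{eq: noise Fourier}
\end{equation}

Define $\omega^\sharp$ by $\varphi_{\omega^\sharp}(t)=\varphi_\omega(t)/\tilde\varphi^\circ(t/h)$. The $j$-th derivative of $t\mapsto1/\tilde\varphi^\circ(t/h)$ is $\lesssim h^{-\alpha}(h+|t|)^{\alpha-j}$. So $t\varphi_{\omega^\sharp}(t)$ and its second derivative have $L^1$ norms $\lesssim h^{-\alpha}$, and therefore $|(\omega^\sharp)'(y)|\lesssim h^{-\alpha}\jb y^{-2}$. By (\ref{eq: E}), $E_k*\omega_h$ is a translate of $D_k*\omega^\sharp_h$. For $h\ge n^{-1/3}$, integration by parts and (\ref{eq: close}) give
\[
\|D_k*\omega^\sharp_h\|_\infty\lesssim h^{-1}\int|(\omega^\sharp)'(y)|\,\xi_n(h\jb y)^{1/2}dy\lesssim\xi_nh^{-\alpha-1/2}.
\]
For $h<n^{-1/3}$, the right side of (\ref{eq: noise}) is at least $h^{1-\alpha}$, while the left side is $\lesssim\log(2/h)$ by Lemma \ref{lem: symbol}(c). This proves (\ref{eq: noise}).

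All moments of $U$ and $\tilde U$ are bounded, so the total variation of $D_k$ outside $[-\Lambda,\Lambda]$ is $\lesssim n^{-1}$. Integration by parts on $[-\Lambda,\Lambda]$ then gives $|\varphi_{D_k}(t)|\lesssim\Lambda^{3/2}\xi_n\jb t$. Now (\ref{eq: noise Fourier}) follows from (\ref{eq: E}).

\textbf{Step 2} (The endpoints are close). We show that $|a'|+|b'|\la h_0$. Suppose that $a'<0$, and let $h=|a'|/\Lambda$, which tends to zero. Fix $N$ with $\Lambda^{-N}\le n^{-1}$. Choose $\omega\in C_c^\infty(-1,1)$ whose moments of order less than $N$ vanish and such that $\int_0^\infty y^{\kappa-1}\omega(-y)dy=1$. This is possible because $y^{\kappa-1}1(y>0)$ is not a polynomial on $(-1,1)$.

By Lemma \ref{lem: symbol}(b), the $N$-th derivative of $T*F_0$ is $\lesssim|a'|^{-N}$ on $[a'-h,a'+h]$. Hence $|T*F_0*\omega_h(a')|\lesssim n^{-1}$. On the other hand, (\ref{eq: edge}) gives $\tilde F_0*\omega_h(a')\asymp h^{\kappa-1}$. Thus (\ref{eq: noise}) implies $h^\sigma\lesssim\xi_n$, that is, $|a'|\la h_0$.

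Coprimality has not been used so far, so the case $a'>0$ follows by exchanging $\theta$ and $\tilde\theta$. The bound on $b'$ follows by reflection. We fix $h_1$ with
\[
\max\{h_0,|a'|,|b'|\}\le h_1\la h_0 .
\]

\textbf{Step 3} (A crude bound from coprimality). Apply Lemma \ref{lem: bezout} to $H_k=\varphi_{F_k}$. On the real line,
\[
A=\sum_kQ_k\varphi_{\tilde F_k}+\sum_kQ_k\varphi_{E_k}.
\]
Let $x<-h_1$ and $\omega\in C_c^\infty(0,1)$, and insert this identity into
\[
T*\omega_h(x)=(2\pi)^{-1}\int e^{-itx}A(t)\varphi_\omega(ht)dt.
\]
Since $x<a'$, the function $e^{-izx}\varphi_{\tilde F_k}(z)$ is bounded in the upper half-plane. There $\varphi_\omega(hz)$ decays faster than any power of $|z|$. By Cauchy's theorem, the first sum contributes zero. Hence, by (\ref{eq: noise Fourier}),
\begin{equation}
|T*\omega_h(x)|\la n^{-1/2}h^{-\gamma_0}\qquad(x<-h_1,\ 0<h\le1), \label{eq: crude weak}
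\end{equation}
for some $\gamma_0\ge\sigma+1$ that does not depend on $\delta$.

\textbf{Step 4} (The sharp bound away from the origin). We show that
\begin{equation}
|T(x)|\la n^{-1/2}|x|^{-\sigma-1}\qquad(|x|\ge2h_1). \label{eq: sharp}
\end{equation}
By reflection it suffices to treat negative $x$. For $x<-h_1$, write $d=-h_1-x$, and fix an integer $q>\kappa$.

We first record an interpolation inequality. Let $V$ be either $T$ or $T*F_0$. By Lemma \ref{lem: symbol}(b), $|V^{(j)}(x)|\lesssim d^{-1-j}\jb d^{-N'}$ for all $j$ and $N'$. With $N$ as in Step 2, take $\omega\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,N-1$. Taylor's formula gives
\begin{equation}
|V^{(q)}(x)|\lesssim h^{-q}|V*(\omega^{(q)})_h(x)|+n^{-1}d^{-1-q},\qquad h=(d\wedge1)/\Lambda. \label{eq: interpolation}
\end{equation}
On $(-\infty,-h_1)$ we have $T*F_0=E_0$. Inserting (\ref{eq: noise}) and (\ref{eq: crude weak}) into (\ref{eq: interpolation}), we obtain for $d\le\Lambda$
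\begin{equation}
|E_0^{(q)}(x)|\la n^{-1/2}d^{-\alpha-1/2-q},\qquad|T^{(q)}(x)|\la n^{-1/2}d^{-\gamma_0-q}. \label{eq: pointwise}
\end{equation}
For $d>\Lambda$, the same bounds follow from the rapid decay of $V^{(q)}$.

We now improve $\gamma_0$ to $\sigma+1$. Let
\[
\Xi=\sup_{x<-h_1}d^{\sigma+1+q}|T^{(q)}(x)|<\infty,
\]
and let $\mathcal I^\gamma$ denote convolution with $y^{\gamma-1}1(y>0)/\Gamma(\gamma)$. Write $F_0(y)=c_0y^{\kappa-1}+F^\circ(y)$ for $y>0$, with $F^\circ=0$ on the negative axis. Apply $\mathcal I^{q-\kappa}$ to the identity $E_0^{(q)}=F_0*T^{(q)}$ on $(-\infty,-h_1)$. All integrals converge absolutely, because $T^{(q)}$ decays rapidly. Since $\mathcal I^{q-\kappa}\mathcal I^\kappa T^{(q)}=T$, we get
\[
c_0\Gamma(\kappa)\,T=\mathcal I^{q-\kappa}E_0^{(q)}-(\mathcal I^{q-\kappa}F^\circ)*T^{(q)}.
\]
By (\ref{eq: edge}), $|\mathcal I^{q-\kappa}F^\circ(y)|\lesssim y^{q-1+\beta'}$. Therefore
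\begin{align*}
|T(x)|&\lesssim\Lambda^Cn^{-1/2}\int_0^\infty\frac{y^{q-\kappa-1}dy}{(d+y)^{\alpha+1/2+q}}+\Xi\int_0^\infty\frac{y^{q-1+\beta'}dy}{(d+y)^{\sigma+1+q}}\\
&\lesssim(\Lambda^Cn^{-1/2}+\Xi d^{\beta'})\,d^{-\sigma-1}.
\end{align*}
Using this in (\ref{eq: interpolation}) with $V=T$, we find for $d\le1$ that
\[
d^{\sigma+1+q}|T^{(q)}(x)|\lesssim\Lambda^{C+q}n^{-1/2}+\Lambda^qd^{\beta'}\Xi.
\]
If $d\le\Lambda^{-(q+1)/\beta'}$, the last term is at most $\Xi/\Lambda$. For larger $d$, the second bound in (\ref{eq: pointwise}) shows that the left side is $\la n^{-1/2}$. Taking the supremum and absorbing $\Xi/\Lambda$ gives $\Xi\la n^{-1/2}$. Integrating $q$ times from $-\infty$ proves (\ref{eq: sharp}).

\textbf{Step 5} (The transfer function is nearly a polynomial). Let $p=\lceil\sigma\rceil\ge2$. Suppose that $|\lambda|\vee h_1\le h\la h_0$, and let $\Pi_\lambda$ be the Taylor polynomial of degree $p-1$ of $e^{-i\lambda t}A(t)$ at zero. We claim that
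\begin{equation}
|e^{-i\lambda t}A(t)-\Pi_\lambda(t)|\la n^{-1/2}|t|^\sigma\qquad(|t|\le1/h). \label{eq: polynomial}
\end{equation}
The difference on the left is the value of the distribution $T$ at the function
\[
G_t(x)=e^{it(x-\lambda)}-\sum_{j<p}\{it(x-\lambda)\}^j/j!,
\]
which satisfies $|G_t(x)|\lesssim|t(x-\lambda)|^\sigma$. Let $\chi\in C_c^\infty(-3,3)$ equal one on $[-2,2]$. The function $\chi(y)G_t(hy)$ has $C^2$ norm $\lesssim|ht|^p$, so its Fourier transform has $L^1$ norm $\lesssim|ht|^p$. Since $A$ is bounded, the part $\chi(x/h)G_t(x)$ contributes $\lesssim|ht|^p\le|ht|^\sigma\la n^{-1/2}|t|^\sigma$. The remaining part contributes
\[
\lesssim|t|^\sigma\int_{|x|\ge2h}|x|^\sigma|T(x)|dx\la n^{-1/2}|t|^\sigma,
\]
by (\ref{eq: sharp}) for $|x|\le\Lambda$ and by rapid decay for $|x|>\Lambda$. This proves (\ref{eq: polynomial}).

\textbf{Step 6} (The edge determines the polynomial). Take $\lambda=a'$, and write $\Pi_{a'}(t)=1+\sum_{j=1}^{p-1}\pi_jt^j$. The $\pi_j$ are bounded. For each $k=1,\dots,p-1$, choose a complex Schwartz function $\omega$ with $\varphi_\omega\in C_c^\infty(1,2)$ such that
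\begin{align*}
\int_0^\infty y^{\kappa-1+l}\omega(-y)dy&=0&&(0\le l<\beta),\\
\int_0^\infty y^{\kappa-1}\omega^{(j)}(-y)dy&=1(j=k)&&(1\le j<p).
\end{align*}
Such a function exists, because these functionals are nonzero multiples of $\int t^{-\kappa-l}\varphi_\omega(t)dt$ and $\int t^{j-\kappa}\varphi_\omega(t)dt$, which are linearly independent. Define $v$ by
\[
T(\cdot+a')*\omega_\ell=\omega_\ell+\sum_{j=1}^{p-1}\pi_j(i/\ell)^j(\omega^{(j)})_\ell+v.
\]
Convolve this identity with $F_0$ and evaluate at zero. The result is
\begin{equation}
\sum_{j=1}^{p-1}\pi_j(i/\ell)^jF_0*(\omega^{(j)})_\ell(0)=E_0*\omega_\ell(a')+\tilde F_0*\omega_\ell(a')-F_0*\omega_\ell(0)-F_0*v(0). \label{eq: edge test}
\end{equation}

Each term on the right is $\la\ell^{\kappa-1+\beta}$ in absolute value. For the first term this is (\ref{eq: noise}). For the next two it follows from (\ref{eq: edge}) and the choice of $\omega$. For the last term, (\ref{eq: polynomial}) gives $\|v\|_\infty\la\ell^{\beta-1}$. By Lemma \ref{lem: symbol}(a), $v$ is smaller than any power of $1/n$ outside $[-\Lambda\ell,\Lambda\ell]$. The mass of $F_0$ in this interval is $\lesssim(\Lambda\ell)^\kappa$, which gives the bound.

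On the left of (\ref{eq: edge test}), we have $F_0*(\omega^{(j)})_\ell(0)=\ell^{\kappa-1}\{c_01(j=k)+O(\ell^{\beta'})\}$. Solving the $p-1$ equations gives
\[
|\pi_j|\la\ell^{\beta+j}\qquad(1\le j<p).
\]

Both errors have mean zero, so $R'(0)=0$. Since $R(t)=e^{i(u_0-\tilde u_0+a')t}e^{-ia't}A(t)$, it follows that $|u_0-\tilde u_0+a'|=|\pi_1|\la\ell^{\beta+1}$. Moreover $\ell^{\beta+1}\le h_0$, because $\sigma\ge1$. Together with (\ref{eq: polynomial}), this yields
\begin{equation}
|u_0-\tilde u_0|\la h_0,\qquad\sup_{|t|\le1/\ell}|R(t)-1|\la\ell^\beta. \label{eq: R at ell}
\end{equation}
We may therefore apply Step 5 again, with $\lambda=\tilde u_0-u_0$. For some $h_2\la h_0$,
\begin{equation}
\Big|R(t)-1-\sum_{j=2}^{p-1}\pi_j^*t^j\Big|\la n^{-1/2}|t|^\sigma\qquad(|t|\le1/h_2), \label{eq: R expansion}
\end{equation}
where $\pi_j^*=R^{(j)}(0)/j!$.

\textbf{Step 7} (Adding the auxiliary sample). Let $v_j=S*\Phi_j-\Phi_j$. By Lemma \ref{lem: symbol}(a), the $L^1$ mass of $v_j$ at distance more than $\Lambda2^{-j}$ from $\{0,u_0-\tilde u_0\}$ is $\lesssim n^{-1}$. Hence
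\begin{equation}
\|v_j\|_1\lesssim\Lambda2^{-j}\|v_j\|_\infty+n^{-1}. \label{eq: localization}
\end{equation}
Since $R-1=(\varphi_U-\varphi_{\tilde U})/\varphi_{\tilde U}$, the integration by parts in Step 1 and the second part of (\ref{eq: close}) give $\|v_j\|_\infty\la m^{-1/2}2^{j(\alpha+1/2)}$ for $2^j\le m$. As $R-1=\sum_j\varphi_{v_j}$, we obtain
\begin{equation}
|R(t)-1|\la m^{-1/2}\jb t^{\alpha-1/2} \label{eq: auxiliary}
\end{equation}
for $|t|\le m/2$. For larger $|t|$, the bound holds because $R$ is bounded and $\alpha>1$.

Let $h_*=\ell\vee(m/n)^{1/(2\kappa)}\le1$. For $h_*\le h\le1$, we have $\Delta(h)=n^{-1/2}h^{-\sigma}\le h^\beta$. Also $|R-1|\la\Delta(h_*)$ on $|t|\le1/h_*$. This follows from (\ref{eq: R at ell}) if $h_*=\ell$, and from (\ref{eq: auxiliary}) otherwise. On $|t|\le1$, we have $|R-1|\la m^{-1/2}$. By (\ref{eq: R expansion}) and the equivalence of norms on polynomials of fixed degree,
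\begin{equation}
|\pi_j^*|\la m^{-1/2}\wedge\{h_*^j\Delta(h_*)\}. \label{eq: coefficients}
\end{equation}

Put $\Omega(h)=\sup_{|t|\le2/h}|R(t)-1|$. First let $h\le h_*$. Since $j<\sigma$ in (\ref{eq: R expansion}), we have $|\pi_j^*|h^{-j}\la n^{-1/2}h^{-\sigma}$. Thus $\Omega(h)\la n^{-1/2}h^{-\sigma}$ for $h\ge2h_2$, and the same holds for $h<2h_2$ because $R$ is bounded. Combining this with (\ref{eq: auxiliary}) and boundedness gives $\Omega(h)\la\Delta(h)$.

Next let $h_*<h\le1$. Then $\Omega(h)\la\Delta(h)+\sum_j|\pi_j^*|h^{-j}$. By (\ref{eq: coefficients}), the quantity $h^{\beta-j}|\pi_j^*|$ is $\la h_*^\beta\Delta(h_*)\le s^{(1)}_{n,m}$ if $j\ge\beta$. It is $\la m^{-1/2}\wedge\{h_*^2\Delta(h_*)\}\le s^{(2)}_{n,m}$ if $2\le j<\beta$. Altogether,
\begin{equation}
\sup_{0<h\le1}h^\beta\Omega(h)\la s_{n,m}. \label{eq: Omega}
\end{equation}

\textbf{Step 8} (Conclusion). Let $I'$ be the $1/(4B)$-neighborhood of $I$, and write $S*f-f=\sum_jv_j*\Psi_j*f$. The function $\Psi_j*f$ is bounded on $\R$. It is $\lesssim2^{-j\beta}$ within distance $1/(2B)$ of $I$. Hence
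\[
\|v_j*\Psi_j*f\|_{I'}\lesssim2^{-j\beta}\|v_j\|_1+\int_{|y|>1/(4B)}|v_j(y)|dy.
\]
If $2^j\le\Lambda$, the integral is at most $\Lambda^\beta2^{-j\beta}\|v_j\|_1$. If $2^j>\Lambda$, it is $\lesssim2^{-j\beta}n^{-1}$, by Lemma \ref{lem: symbol}(a) and $|u_0-\tilde u_0|=o(1)$. By (\ref{eq: localization}), $\|v_j\|_1\lesssim\Lambda\Omega(2^{-j})+n^{-1}$.

The terms with $2^{-j\beta}\le n^{-1}$ have sum $\la n^{-1}$, and there are $O(\log n)$ other terms. Since $s_{n,m}\ge n^{-1/2}$, (\ref{eq: Omega}) gives
\[
\|S*f-f\|_{I'}\la s_{n,m}.
\]

Finally, let $K\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Take $h=(n/\log n)^{-1/(2\alpha+2\beta+1)}$. By (\ref{eq: noise}),
\[
\|\tilde f-f\|_I\lesssim h^\beta+\|K_h*(\tilde f-f)\|_I\lesssim h^\beta+\xi_nh^{-\alpha-1/2}+\|S*f-f\|_{I'}\lesssim r_n+\Lambda^Cs_{n,m}.
\]
The same argument bounds $\|\tilde\mu-\mu\|_I$. Both $f$ and $\tilde f$ are bounded away from zero on $I$, so the bound passes to the ratios.
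\end{proof}

\subsection{Proof of Theorem \ref{thm: lower}}

We set up a base point and then give one construction for each term.

\textbf{Step 1} (The base point). Let $[a,b]=[-1,1]$, $f_*(x)\propto(1-x^2)^{\kappa-1}$, and $\mu_*(x)=xf_*(x)$. Then $\varphi_*:=\varphi_{f_*}$ is a multiple of $z^{1/2-\kappa}J_{\kappa-1/2}(z)$, where $J_{\kappa-1/2}$ is the Bessel function, and $\varphi_{\mu_*}=-i\varphi_*'$. The zeros $\pm z_l$ of $\varphi_*$ are real and simple, and $\varphi_*(z)=\prod_l(1-z^2/z_l^2)$. For $\Re z\ge0$ and large $|z|$,
\[
(\varphi_*(z),-\varphi_*'(z))=C_\kappa z^{-\kappa}\big\{(\cos(z-\kappa\pi/2),\ \sin(z-\kappa\pi/2))+O(e^{|\Im z|}/|z|)\big\},
\]
with $C_\kappa>0$; see Chapters 7 and 15 of \citet{Wa44}. Consequently,
\begin{equation}
|\varphi_{f_*}(z)|+|\varphi_{\mu_*}(z)|\asymp\jb z^{-\kappa}e^{|\Im z|}\qquad(z\in\C). \label{eq: base coprime}
\end{equation}

We claim that $(f_*,\mu_*+v)$ satisfies Assumption \ref{as: coprime}, with one fixed $M$, for every real even $v$ supported in $[-1,1]$ with $\|v\|_1\le1$. On the real line, $\varphi_v$ is real and $\varphi_{\mu_*}$ is imaginary, so the lower bound in (\ref{eq: base coprime}) persists there. By Lipschitz continuity, it extends to $z=x+iy$ with $|y|\le y_0:=c\jb x^{-\kappa}$, for a small $c$. Next,
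\[
\varphi_*(x+iy_0)=\varphi_*(x)+iy_0\varphi_*'(x)+O(y_0^2)
\]
has modulus $\gtrsim\jb x^{-2\kappa}$. The product formula shows that $|\varphi_*(x+iy)|$ increases with $|y|$, so this bound holds for all $|y|\ge y_0$. Finally, when $|y|$ exceeds a large constant, the asymptotic formula gives $|\varphi_*(z)|\gtrsim\jb z^{-\kappa}e^{|y|}$. The claim follows.

For the error, let $G$ be the density of the difference of two independent $\mathrm{Gamma}(\alpha/2,1)$ variables. Then
\[
\varphi_G(t)=(1+t^2)^{-\alpha/2},\qquad G(x)\propto e^{-|x|}\int_0^\infty e^{-2u}\{u(u+|x|)\}^{\alpha/2-1}du.
\]
Thus $G$ is positive and continuous, $G(x+y)\asymp G(x)$ for $|y|\le3$, and $|G^{(j)}(x)|\lesssim G(x)$ for $|x|\ge1$. For a real even $\omega\in C_c^\infty(-1,1)$ with integral zero, put
\[
G_{\lambda,h}=G+\lambda\,\omega_h*G.
\]
For small $\lambda$ and all $h\le1$, this is a symmetric density and $G_{\lambda,h}\ge G/2$. Its transform $\{1+\lambda\varphi_\omega(ht)\}\varphi_G(t)$ satisfies Condition (iii), with constants independent of $\lambda$ and $h$.

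All regression functions below satisfy $|g|\le2$. We take $Y\in\{-3,3\}$ with conditional mean $g(X)$, and we take the two samples to be independent. The joint density of $(Y,W)$ is then $(f\pm\mu/3)*f_U/2\gtrsim G$.

For an integrable $\varrho$ supported in $[-2,2]$, put $\|\varrho\|_{-\alpha}^2=\int|\varphi_\varrho(t)|^2\jb t^{-2\alpha}dt$. We have
\[
\int(\varrho*G)^2/G\lesssim\|\varrho\|_{-\alpha}^2 .
\]
On $[-4,4]$ this is Plancherel's theorem. For $|x|>4$, Sobolev duality applied to a smooth cutoff of $G(x-\cdot)$ to $[-3,3]$ gives $|\varrho*G(x)|\lesssim\|\varrho\|_{-\alpha}G(x)$. Now suppose that, for two of our parameters, the functions $f*f_U$, $\mu*f_U$ and $f_U$ differ by $\varrho_0*G$, $\varrho_1*G$ and $\varrho_2*G$, respectively. Bounding Kullback--Leibler divergence by $\chi^2$ divergence, we obtain for the full data
\begin{equation}
\mathrm{KL}\lesssim n\|\varrho_0\|_{-\alpha}^2+n\|\varrho_1\|_{-\alpha}^2+m\|\varrho_2\|_{-\alpha}^2. \label{eq: KL}
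\end{equation}

We will use one more estimate. If $\varrho$ is supported in an interval of length $O(h)$ and its moments of order less than $\alpha$ vanish, then
\begin{equation}
\|\varrho\|_{-\alpha}^2\lesssim\|\varrho\|_\infty^2h^{2\alpha+1}. \label{eq: bump}
\end{equation}
This follows from $|\varphi_\varrho(t)|\lesssim\|\varrho\|_\infty h|ht|^\alpha$ for $|t|\le1/h$, and from Plancherel's theorem for $|t|>1/h$.

In the rest of the proof, $c>0$ is a sufficiently small constant.

\textbf{Step 2} (The term $r_n$). Let $\omega\in C_c^\infty(-1,1)$ be real and even, with $\omega(0)=1$ and vanishing moments of all orders less than $\alpha+\kappa$. Take $h=(n/\log n)^{-1/(2\alpha+2\beta+1)}$. For the points $x_l=2lh$ in $(0,1/2]$, put
\[
v_l(x)=ch^\beta\{\omega((x-x_l)/h)+\omega((x+x_l)/h)\}.
\]
The parameters $(f_*,\mu_*+v_l,G)$ define distributions in $\mathcal P$ by Step 1. There are $\asymp1/h$ of them, and their regression functions are separated by $\gtrsim cr_n$. By (\ref{eq: KL}) and (\ref{eq: bump}), their pairwise divergences are $\lesssim c^2\log n$. By Fano's inequality \citep[Chapter 2]{Ts09}, every test among them has maximal error probability at least $1/2$ for large $n$. The error density is $G$ throughout, so this also proves the last assertion of the theorem.

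It remains to treat each $s^{(j)}_{n,m}$ when it exceeds $r_n$. Let $h$ attain the corresponding supremum in (\ref{eq: s}). Then $r_n\le n^{-1/2}h^{-\sigma}$, so $h=o(1)$. It suffices to construct two distributions in $\mathcal P$ with $\mathrm{KL}\lesssim c^2$ and suitably separated regression functions. By Pinsker's inequality, every test between them has maximal error probability at least $1/3$.

\textbf{Step 3} (The term $s^{(1)}_{n,m}$). Keep the same $\omega$, and put $v(x)=ch^\beta\omega(x/h)$ and $\lambda=c\Delta(h)$. Compare
\[
(f_*,\ \mu_*+v,\ G_{\lambda,h})\qquad\text{and}\qquad(f_*,\ \mu_*+v+\lambda\omega_h*v,\ G).
\]
Both are admissible by Step 1. The bump makes exactly the same contribution to the two observed laws. Thus $\varrho_0=\lambda\omega_h*f_*$, $\varrho_1=\lambda\omega_h*\mu_*$ and $\varrho_2=\lambda\omega_h$. By (\ref{eq: base coprime}) and (\ref{eq: KL}),
\[
\mathrm{KL}\lesssim\lambda^2\int|\varphi_\omega(ht)|^2\big(n|t|^{-2\alpha-2\kappa}+m|t|^{-2\alpha}\big)dt\lesssim\lambda^2(nh^{2\sigma}+mh^{2\alpha-1})\lesssim c^2.
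\]
At $x=0$, the two regression functions differ by $c\lambda h^\beta\|\omega\|_2^2/f_*(0)\asymp c^2s^{(1)}_{n,m}$.

\textbf{Step 4} (The term $s^{(2)}_{n,m}$). We always have $s^{(2)}_{n,m}\le n^{-1/2}\vee n^{-(\beta+2)/\{2(\beta+\sigma)\}}$. So $s^{(2)}_{n,m}>r_n$ forces $\kappa>3$. It also forces $h^2\ge r_n$, and hence $\log(1/h)\lesssim\log n$.

Now take a real even $\omega\in C_c^\infty(-1,1)$ with $\int\omega=0$ and $\int y^2\omega(y)dy=1$. Put
\[
\lambda=\frac{c}{\sqrt{\log n}}\min\{h^\beta,\ \Delta(h),\ m^{-1/2}h^{-2}\},
\]
so that $\lambda h^2=cs^{(2)}_{n,m}/\sqrt{\log n}$. The first parameter is $(f_*,\mu_*,G_{\lambda,h})$. To obtain the second, we move the perturbation from the error to the design, and then repair the edges.

Write $d(x)=1-|x|$. Let $\chi$ be a smooth cutoff with $\chi=0$ where $d\le2h$, $\chi=1$ where $d\ge3h$, and $|\chi^{(j)}|\lesssim h^{-j}$. The function $(1-\chi)(\lambda\omega_h*f_*)$ consists of one piece near each of $\pm1$. Each piece has width $O(h)$ and is $\lesssim\lambda h^{\kappa-1}$. Choose a smooth $\zeta$ supported in $\{2h\le d\le3h\}$ that matches, at each edge separately, the moments of order less than $\alpha$ of these pieces. Rescaling a fixed system of functions dual to the monomials, we can arrange that $|\zeta^{(j)}|\lesssim\lambda h^{\kappa-1-j}$. Set
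\[
\tilde f=f_*+\chi\,(\lambda\omega_h*f_*)+\zeta,
\]
and define $\tilde\mu$ from $\mu_*$ in the same way. The second parameter is $(\tilde f,\tilde\mu,G)$.

We check that it is admissible. The moment matching gives $\int\tilde f=1$. The differences $\tilde f-f_*$ and $\tilde\mu-\mu_*$ vanish where $d\le2h$, and their $j$-th derivatives are $\lesssim\lambda d^{\kappa-1-j}$ elsewhere. After division by $w$, they therefore have $C^\beta$ norms $\lesssim\lambda h^{-\beta}\le c$. This gives Condition (ii). A dyadic partition of unity in $d$, with integration by parts $N>\kappa$ times on each piece, bounds their Fourier transforms by a constant times
\[
\lambda e^{|\Im z|}\sum_{l\ge0}2^{-l\kappa}\jb{2^{-l}z}^{-N}\lesssim\lambda\jb z^{-\kappa}e^{|\Im z|}.
\]
So (\ref{eq: base coprime}) is preserved, and Assumption \ref{as: coprime} holds.

For this pair, each of $\varrho_0,\varrho_1$ is a sum of two pieces to which (\ref{eq: bump}) applies, with supremum norm $\lesssim\lambda h^{\kappa-1}$. Also $\varrho_2=\lambda\omega_h$, and $|\varphi_\omega(ht)|\lesssim(ht)^2\wedge1$. Hence
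\[
\mathrm{KL}\lesssim\lambda^2\{nh^{2\sigma}+m(h^4+h^{2\alpha-1})\log(1/h)\}\lesssim c^2.
\]
At $x=1/2$,
\[
\tilde\mu(x)-x\tilde f(x)=-\lambda\int y\,\omega_h(y)f_*(x-y)dy=\lambda h^2f_*'(x)+O(\lambda h^3).
\]
Since $\kappa>1$, we have $f_*'(1/2)\ne0$. The two regression functions thus differ by $\gtrsim\lambda h^2$, as required.

Taking the largest of the three lower bounds completes the proof. \qed

\subsection{Proof of Proposition \ref{prop: generic}}

Translate so that $[a,b]=[0,L]$. Let $\chi$ be smooth, equal to one near zero, and equal to zero on $[L/2,\infty)$. Put $q(x)=x^{\kappa+1}e^{-Kx}\chi(x)1(x>0)$. Repeated integration by parts in the term containing $1-\chi$ gives
\[
\varphi_q(z)=\Gamma(\kappa+2)(K-iz)^{-\kappa-2}+O(|K-iz|^{-\kappa-3}),
\]
uniformly in $K\ge1$ and $\Im z\ge0$. Fix $K$ so large that $|\varphi_q(z)|\gtrsim\jb z^{-\kappa-2}$ on this half-plane.

The four functions $q'$, $q''$, $q'(L-\cdot)$ and $q''(L-\cdot)$ integrate to zero, and each is $w$ times a smooth function on $[0,L]$. Add one linear combination of them to $f$ and another to $\mu$. Small coefficients preserve Condition (ii) with $2B$ in place of $B$. Let the eight coefficients be independent and uniform on a small interval around zero, and denote the perturbed pair again by $(f,\mu)$. By reflection, it suffices to verify Assumption \ref{as: coprime} almost surely for $\Im z\ge0$.

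If $|\Re z|\le1/L$, then $\Re\varphi_f(z)\ge\cos(1)\int e^{-x\Im z}f(x)dx\gtrsim\jb z^{-\kappa}$.

If $|\Re z|\ge1/L$, consider the real-linear map from the coefficients of $q'$ and $q''$ to the change in $\varphi_f(z)\in\C$. Its Jacobian is $|\Re z|\,|z\varphi_q(z)|^2\gtrsim\jb z^{-2\kappa-2}$. The same holds for $\mu$. Hence
\[
\Pr\{|\varphi_f(z)|+|\varphi_\mu(z)|\le u\}\lesssim u^4\jb z^{4\kappa+4}.
\]
Both transforms are uniformly Lipschitz on the half-plane. For $r\ge1$ and $u\le1$, cover the region $\{|\Re z|\ge1/L,\ \Im z\ge0,\ |z|\le r\}$ by a $u$-net of $O(r^2/u^2)$ points. The probability that $|\varphi_f|+|\varphi_\mu|\le u$ somewhere in this region is then $\lesssim u^2r^{4\kappa+6}$. Letting $u\downarrow0$ shows that almost surely there is no common zero. Taking $r=2^l$ and $u=r^{-2\kappa-4}$, the Borel--Cantelli lemma gives the required polynomial lower bound. \qed

\subsection{Proofs of Corollaries \ref{cor: blind} and \ref{cor: m}}

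For $m=0$, we have $\Delta(h)=1\wedge n^{-1/2}h^{-\sigma}$. The first supremum in (\ref{eq: s}) is attained at $h=1$ or $h=h_0$, and the second at $h=1$ or $h=\ell$. Therefore
\[
s_{n,0}\asymp n^{-1/2}+n^{-\beta/(2\sigma)}+n^{-(\beta+2)/\{2(\beta+\sigma)\}}.
\]
Comparing these exponents with $\rho<1/2$ gives Corollary \ref{cor: blind}.

For Corollary \ref{cor: m}, the minimax exponent is $\rho$ exactly when both $s^{(1)}_{n,m}$ and $s^{(2)}_{n,m}$ are $O(n^{-\rho})$. We ignore constant factors in $m$.

The set of $h\le1$ with $\min\{h^\beta,n^{-1/2}h^{\beta-\sigma}\}>n^{-\rho}$ is nonempty exactly when $\kappa>\beta+1$. It is then the interval with endpoints $n^{-\rho/\beta}$ and $n^{-(1/2-\rho)/(\sigma-\beta)}$. The requirement on $s^{(1)}_{n,m}$ is that $m^{-1/2}h^{\beta+1/2-\alpha}\le n^{-\rho}$ at both endpoints. This is $\nu\ge\nu_1$.

The set of $h\le1$ with $\min\{h^{\beta+2},n^{-1/2}h^{2-\sigma}\}>n^{-\rho}$ is nonempty exactly when $\kappa>3+(2\alpha+1)/\beta$. It is then an interval with upper endpoint $n^{-(1/2-\rho)/(\sigma-2)}$. The requirement on $s^{(2)}_{n,m}$ is that $m^{-1/2}(1\wedge h^{5/2-\alpha})\le n^{-\rho}$ on this interval. The left side is nondecreasing on $(0,1]$, so only the upper endpoint matters. This is $\nu\ge\nu_2$. \qed

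\end{document}
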